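\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem*{remark}{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathbf i}
\newcommand{\fg}{\mathfrak g}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\poly}{poly}

\title{The Gradient Theorem for Fragment Classification\\ Has an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fragment classification asks a quantum neural network to identify which dynamically isolated subspace contains a given state. Mints and Anschuetz argued that this task has no barren plateaus by computing the mean squared gradient in a Gaussian model of the network. We give a half-page proof of their theorem, including its constant, from the variance of a sum of independent exponential random variables. One further paragraph replaces their three reductions from the network to the model. We also show that their companion theorem on local minima is false as stated. Under an additional controllability hypothesis, we prove a weaker version that suffices for training in polynomial time.
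\end{abstract}

\section{Introduction}

A quantum neural network (QNN) is useful only if it can be trained. The two best-known obstacles are \emph{barren plateaus}, where gradients are too small to measure \citep{mcclean,ragone}, and \emph{poor local minima} \citep{ak}. Symmetry can remove the first. For example, \citet{schatzki} express the gradient variance of an equivariant QNN as a sum over sectors, assuming that the circuit forms a 2-design in each. The second is usually addressed by overparameterization \citep{larocca,you}.

Recently, \citet{ma}, abbreviated MA below, studied both obstacles for fragment classification using the Wishart models of \citet{jaws}. Their Theorem~1 gives an inverse-polynomial formula for the mean squared gradient in a Gaussian model. They reach this model through moment matching, Fourier estimates for the L\'evy--Prokhorov metric, a Haar-to-Gaussian comparison, and Bernstein's inequality. They then expand the gradient in the entries of a family of Wishart matrices. We instead write each derivative as $\Tr(WC)$, with $W$ a weighted Wishart matrix and $C$ a sum of commutators, and diagonalize $C$. The formula follows in a few lines. The approximation of the network by the model follows because the derivatives of both tend to zero.

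MA's Theorem~2, that the expected number of spurious local minima is zero, has a counterexample. Our replacement holds with high probability in a large region around the initialization. It uses a hypothesis that we do not derive from theirs.

Section~\ref{sec:prelim} reviews the task. Section~\ref{sec:main} states the results on gradients and then those on local minima. Section~\ref{sec:app} applies the latter to training, and Section~\ref{sec:conc} concludes. The proof of the gradient theorem consists of Lemma~\ref{lem:exp} and Appendix~\ref{app:grad}, and uses none of the material on local minima.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fragmentation}

Local Hermitian operators $h_1,h_2,\dots$ on $L$ sites generate an algebra $\mathcal A$. The state space splits as $\bigoplus_\lambda\CC^{N_\lambda}\otimes\CC^{N'_\lambda}$, where $\mathcal A$ acts irreducibly on each first factor and trivially on each second factor \citep{mm}. A \emph{Schur basis} $|\lambda,q_\lambda,p_\lambda\rangle$ comes from choosing orthonormal bases of these factors. As in MA, we keep a set of sectors $\lambda$ with
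\[
N=\sum_\lambda N_\lambda=\poly(L),\qquad \min_\lambda N_\lambda\to\infty .
\]

\subsection{The Classification Task}

We receive copies of $M$ Schur basis states, $2\le M\le N$, with distinct pairs $(\lambda,q_\lambda)$. Of these, $M_\lambda$ lie in sector $\lambda$; we discard sectors with $M_\lambda=0$. Each pair has its own label, a computational basis state of an ancilla of dimension $N_a=2^{\lceil\log_2M\rceil}<2N$. The ancilla starts in $|0\rangle$. The task is to build, in time $\poly(L,1/\epsilon)$, a circuit that writes the correct label with probability at least $1-\epsilon$, for each of these pairs and every $p_\lambda$.

Our circuits act trivially on the multiplicity factors $\CC^{N'_\lambda}$. Their success probabilities therefore do not depend on $p_\lambda$, and we may work on
\[
\mathcal K=\bigoplus_\lambda\CC^{N_\lambda}\otimes\CC^{N_a},\qquad d_\lambda=N_\lambda N_a .
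\]
All traces and norms are taken in $\mathcal K$, and $B^\lambda$ denotes the block of $B$ in sector $\lambda$. The inputs $|x\rangle$, $x\in[M]$, are orthonormal. Let $P_x$ project onto the vectors in the sector of $x$ that carry the label of $x$; on that sector, MA's observable is $O_x=-P_x$. The projectors $P_x$ are mutually orthogonal, and those in sector $\lambda$ have rank $N_\lambda$.

\subsection{Trainability Conditions}

MA use two criteria. First, the mean squared gradient, computed in a model that approximates the network in distribution, should be $\Omega(1/\poly(L))$. Second, with polynomially many parameters there should be no \emph{spurious} local minimum, meaning one above the global minimum.

\section{Main Results}\label{sec:main}

\subsection{The QNN Ansatz and Its Gaussian Model}

Let $H$ and $A$ be Hermitian operators built from $\mathcal A$ and operators on the ancilla, so that both are block diagonal. The Hamiltonian $H$ is a sum of polynomially many local terms of polynomial norm. The operator $A\succeq0$ is local, with $\norm A=O(1)$. Write $B(t)=e^{-\ii Ht}Be^{\ii Ht}$, and draw $t_1,\dots,t_p,t',t''$ independently and uniformly from $[0,T]$, where $T=\poly(L)$. MA's ansatz is
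\[
U(\theta)=e^{\ii Ht''}V_p\,e^{-\ii Ht'},\qquad
V_i=e^{\ii\theta_1A(t_1)}\cdots e^{\ii\theta_iA(t_i)} .
\]
The success probability on input $x$ is $f_x=\langle x|UP_xU^\dagger|x\rangle$. The loss is $\ell=\sum_x\ell_x$, where $\ell_x=-f_x/M$. Set
\[
\psi_x=e^{-\ii Ht''}|x\rangle,\qquad Q_x=V_pP_x(t')V_p^\dagger,\qquad X_i=V_{i-1}A(t_i)V_{i-1}^\dagger .
\]
Since $\partial_iV_p=\ii X_iV_p$, we have
\begin{equation}\label{eq:deriv}
f_x=\langle\psi_x,Q_x\psi_x\rangle,\qquad \partial_iQ_x=\ii[X_i,Q_x].
\end{equation}

The Gaussian model uses independent $d_\lambda\times d_\lambda$ matrices $g_1,\dots,g_p,g',g''$, drawn afresh in each sector. The matrix $g''$ is Haar unitary. The others have independent standard complex Gaussian entries. Given Hermitian matrices $\widetilde A^\lambda$, the model for $\partial_i\ell_x$, at every $\theta$, is
\begin{equation}\label{eq:model}
\hat\ell_{x;i}=\frac{\ii}{Md_\lambda^2}
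\big\langle u_x,[B_x,\,g_i\widetilde A^\lambda g_i^\dagger]\,u_x\big\rangle,
\qquad (\widehat{\nabla\ell})_i=\sum_x\hat\ell_{x;i}.
\end{equation}
MA use two forms of it, and we treat both:
\[
\text{(I)}\quad B_x=P_x,\ \ u_x=g'^\dagger|x\rangle;
\qquad\qquad
\text{(II)}\quad B_x=g'P_xg'^\dagger,\ \ u_x=g''|x\rangle .
\]
Form (I) is the one they evaluate in proving their Theorem~1. Form (II) is the one displayed in their Lemma~4.

They take $\widetilde A^\lambda$ to be a multiple of a projector, with trace $\Tr A^\lambda$ and rank $\lceil\rho\rceil$, where $\rho=(\Tr A^\lambda)^2/\Tr((A^\lambda)^2)\ge1$. (If $A^\lambda=0$, take $\widetilde A^\lambda=0$.) Thus
\begin{equation}\label{eq:round}
\Tr((\widetilde A^\lambda)^2)=\frac{\rho}{\lceil\rho\rceil}\Tr((A^\lambda)^2),
\qquad \frac12<\frac{\rho}{\lceil\rho\rceil}\le1 .
\end{equation}
MA neglect the rounding and identify the two traces. We keep them distinct.

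\subsection{Absence of Barren Plateaus}

The only random-matrix fact we need is a classical moment of the complex Wishart distribution, a distribution studied by \citet{goodman}.

\begin{lemma}\label{lem:exp}
Let $g$ have independent standard complex Gaussian entries. Let $C$ and $D$ be fixed Hermitian matrices with $\Tr C=0$. Then $\Tr(gDg^\dagger C)$ has mean zero and variance $\Tr(C^2)\Tr(D^2)$.
\end{lemma}

\begin{proof}
The law of $g$ is invariant under unitaries on either side, so we may take $C$ and $D$ diagonal. The trace is then $\sum_{j,l}C_{jj}D_{ll}|g_{jl}|^2$. The $|g_{jl}|^2$ are independent exponential variables with mean and variance one.
\end{proof}

The following is MA's Theorem~1.

\begin{theorem}\label{thm:grad}
For any Hermitian matrices $\widetilde A^\lambda$ and at every $\theta$, form \textup{(I)} satisfies
\begin{equation}\label{eq:main}
\EE\norm{\widehat{\nabla\ell}}^2
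=\sum_\lambda\frac{2M_\lambda(N_a-1)\Tr((\widetilde A^\lambda)^2)\,p}{M^2N_a^4N_\lambda^2}.
\end{equation}
For form \textup{(II)}, replace $N_a-1$ by $N_a-1/N_\lambda$. With MA's choice of $\widetilde A^\lambda$, both expressions are $\Omega(1/\poly(L))$, provided that $\Tr((A^\lambda)^2)\ge1/\poly(L)$ in some sector.
\end{theorem}

The proviso is implicit in MA, since their formula vanishes at $A=0$. It holds for their suggested generator, $h_1\otimes\Id$ plus a large multiple of the identity.

We next relate the model to the network. When $M\to\infty$, this requires no assumption on the dynamics. Otherwise we use the following form of the Eigenstate Thermalization Hypothesis (ETH).

\begin{hypothesis}[Thermalization]\label{hyp:th}
Uniformly over $x$ and over unit vectors $\phi$ in the sector of $x$,
\[
\EE_t\big(\langle\phi,P_x(t)\phi\rangle-1/N_a\big)^2=o(1).
\]
\end{hypothesis}

\begin{remark}
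For bounded $M$, this follows from the fourth-cumulant case of MA's ETH once state projectors are admitted alongside local operators (Appendix~\ref{app:hyp}). MA state their hypothesis for local operators, but also apply it to the input projectors when proving their Lemma~5. We require this extension uniformly in the state.
\end{remark}

\begin{proposition}\label{prop:approx}
Take MA's choice of $\widetilde A^\lambda$. Suppose that $M\to\infty$ or that Hypothesis~\ref{hyp:th} holds. At every $\theta$, the joint law of any fixed number of derivatives $\partial_i\ell_x$ is within $o(1)$, in the L\'evy--Prokhorov metric, of the joint law of the corresponding $\hat\ell_{x;i}$.
\end{proposition}

This is the conclusion of MA's chain of reductions. An additive $o(1)$ error does not transfer the lower bound to the network: for $A=\Id$, the loss is constant while \eqref{eq:main} is positive. Corollary~\ref{cor:grad} gives a separate lower bound for the network itself.

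\subsection{Local Minima}

MA's Theorem~2 asserts that, for some polynomial $p$, the expected number of spurious local minima is zero. Its formal version, their Theorem~3, adds to the loss a perturbation $\xi=\epsilon\sum_i(a_i\cos\theta_i+b_i\sin\theta_i)$ with independent standard Gaussian coefficients. It asserts that the expected number of critical points above the global minimum tends to zero with $\epsilon$. Both statements fail, even if we count only local minima.

\begin{proposition}\label{prop:counter}
Suppose that $\mathcal A$ contains a local projector that has both eigenvalues $0$ and $1$ on the retained sectors, as in the Temperley--Lieb model. There are a dataset with $M=2$ and a local generator $A\succeq0$ with the following property. For every $H$, $T>0$ and $p\ge1$, the loss has a spurious local minimum with positive probability. The same holds for $\ell+\xi$, with probability bounded away from zero as $\epsilon\to0^+$.
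\end{proposition}

The generator meets MA's requirements, although it is not the particular one they suggest. Since $H$ is arbitrary, the ETH cannot exclude the example. The event we construct is very unlikely, which leaves room for a high-probability statement.

To obtain one, initialize at a uniformly random $\theta^0\in[0,2\pi)^p$. Let $\fg$ be the real space of block-diagonal Hermitian matrices whose blocks are all traceless, with the Frobenius inner product.

\begin{hypothesis}[Controllability]\label{hyp:c}
There are $k\le\poly(L)$ and $1/\poly(L)\le\gamma\le1$ such that, over the random times and initial angles,
\[
\EE\big[(\Tr YX_k)^2\big]\ge\gamma\norm Y_F^2\qquad\text{for all }Y\in\fg .
\]
\end{hypothesis}

Appendix~\ref{app:hyp} gives a sufficient condition in terms of energy gaps and matrix elements. Put
\[
F=\sum_xf_x=-M\ell,\qquad a=\max(1,\norm A_F),\qquad b=k\lceil8a^4/\gamma^2\rceil .
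\]
Both $a$ and $b$ are polynomially bounded. Take $p$ to be a multiple of $b$, and divide the layers into \emph{segments} $J$ of $b$ consecutive indices. Write $\nabla_J$ for differentiation in the angles of $J$. For a symmetric matrix, let $\lambda_+$ be the maximum of zero and its largest eigenvalue.

\begin{theorem}\label{thm:land}
Assume Hypothesis~\ref{hyp:c}, and let $R=p/(8a^2b^{3/2})$. With probability at least $1-e^{-p/(8b)}$, every $\theta\in\RR^p$ with $\norm{\theta-\theta^0}_1\le R$ has a segment $J$ for which
\begin{equation}\label{eq:land}
\max_x(1-f_x)^2\le5a^2b\,\norm{\nabla_JF}+2\lambda_+(\nabla_J^2F).
\end{equation}
In particular, every local minimum of $\ell$ in this ball is global and classifies all inputs perfectly.
\end{theorem}

The strategy comes from quantum control: analyze the landscape on the unitary group, then transfer the result through a locally surjective parameterization \citep{rabitz,wiedmann}. We obtain surjectivity from concentration near a random initialization, as \citet{you} do for variational eigensolvers. The closest result on the group is due to \citet{ge}. For perfectly distinguishable states and observables, they exclude traps at which every term of the loss is critical, and conjecture that there are no others. Lemma~\ref{lem:curv} handles all points in our case of equally weighted pure states and projectors.

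The remaining proofs for this section and the next are in Appendix~\ref{app:proofs}.

\section{Applications}\label{sec:app}

Inequality \eqref{eq:land} says that the loss is not flat while any input is misclassified. This gives a gradient bound for the actual circuit, averaged over times and initial angles.

\begin{corollary}\label{cor:grad}
Under Hypotheses~\ref{hyp:th} and~\ref{hyp:c}, $\EE\norm{\nabla\ell(\theta^0)}^2=\Omega(1/\poly(L))$ for $p\ge b$.
\end{corollary}

It also gives a running time. As usual in nonconvex optimization \citep{np}, we use second derivatives to leave saddle points.

\begin{corollary}\label{cor:learn}
Under Hypothesis~\ref{hyp:c}, local search with estimated gradients and Hessians trains the ansatz to solve fragment classification in time $\poly(L,1/\epsilon)$, with probability $1-e^{-\Omega(L)}$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

MA's gradient formula follows from one variance computation, because commutators are traceless and different examples contribute orthogonally. Their claim about local minima needs to be weakened, but under a controllability hypothesis the weaker form still gives efficient learning. We have not shown that spurious minima are absent with high probability from the entire parameter space. Nor have we verified either hypothesis for a specific fragmented model.

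\begin{thebibliography}{99}

\bibitem[Anschuetz(2025)]{jaws}
E.~R. Anschuetz. A unified theory of quantum neural network loss landscapes. In \emph{ICLR}, 2025.

\bibitem[Anschuetz and Kiani(2022)]{ak}
E.~R. Anschuetz and B.~T. Kiani. Quantum variational algorithms are swamped with traps. \emph{Nat. Commun.} 13:7760, 2022.

\bibitem[Ge et~al.(2026)]{ge}
X.~Ge, S.~Cheng, G.~Zhang, and R.-B. Wu. Optimization landscapes of variational quantum algorithms. arXiv:2603.05190, 2026.

\bibitem[Goodman(1963)]{goodman}
N.~R. Goodman. Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction). \emph{Ann. Math. Statist.} 34:152--177, 1963.

\bibitem[Larocca et~al.(2023)]{larocca}
M.~Larocca, N.~Ju, D.~Garc\'ia-Mart\'in, P.~J. Coles, and M.~Cerezo. Theory of overparametrization in quantum neural networks. \emph{Nat. Comput. Sci.} 3:542--551, 2023.

\bibitem[Lloyd(1996)]{lloyd}
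S.~Lloyd. Universal quantum simulators. \emph{Science} 273:1073--1078, 1996.

\bibitem[McClean et~al.(2018)]{mcclean}
J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.} 9:4812, 2018.

\bibitem[Mints and Anschuetz(2025)]{ma}
M.~Mints and E.~R. Anschuetz. Fragmentation is efficiently learnable by quantum neural networks. arXiv:2512.00751, 2025.

\bibitem[Moudgalya and Motrunich(2022)]{mm}
S.~Moudgalya and O.~I. Motrunich. Hilbert space fragmentation and commutant algebras. \emph{Phys. Rev. X} 12:011050, 2022.

\bibitem[Nesterov and Polyak(2006)]{np}
Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108:177--205, 2006.

\bibitem[Rabitz et~al.(2004)]{rabitz}
H.~A. Rabitz, M.~M. Hsieh, and C.~M. Rosenthal. Quantum optimally controlled transition landscapes. \emph{Science} 303:1998--2001, 2004.

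\bibitem[Ragone et~al.(2024)]{ragone}
M.~Ragone et~al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. \emph{Nat. Commun.} 15:7172, 2024.

\bibitem[Schatzki et~al.(2024)]{schatzki}
L.~Schatzki, M.~Larocca, Q.~T. Nguyen, F.~Sauvage, and M.~Cerezo. Theoretical guarantees for permutation-equivariant quantum neural networks. \emph{npj Quantum Inf.} 10:12, 2024.

\bibitem[Short and Farrelly(2012)]{sf}
A.~J. Short and T.~C. Farrelly. Quantum equilibration in finite time. \emph{New J. Phys.} 14:013063, 2012.

\bibitem[Wiedmann et~al.(2025)]{wiedmann}
M.~Wiedmann, D.~Burgarth, G.~Dirr, T.~Schulte-Herbr\"uggen, E.~Malvetti, and C.~Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295, 2025.

\bibitem[You et~al.(2022)]{you}
X.~You, S.~Chakrabarti, and X.~Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481, 2022.

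\end{thebibliography}

\appendix

\section{Formal Proofs}\label{app:proofs}

\subsection{The Gradient}\label{app:grad}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Fix a sector, and write $d=d_\lambda$, $r=N_\lambda$, $\widetilde A=\widetilde A^\lambda$. By cyclicity of the trace,
\[
\hat\ell_{x;i}=\frac{\Tr(g_i\widetilde Ag_i^\dagger C_x)}{Md^2},
\qquad C_x=\ii[u_xu_x^\dagger,B_x].
\]
The $C_x$ are Hermitian, traceless, and independent of $g_i$. Given $g''$, they are also mutually independent, because they use disjoint rows of $g'$ in form (I) and disjoint columns in form (II). They have mean zero, because $\EE u_xu_x^\dagger=\Id$ in form (I) and $\EE B_x=r\Id$ in form (II). Lemma~\ref{lem:exp} with $C=\sum_xC_x$ therefore gives, for any set of inputs in the sector,
\begin{equation}\label{eq:var}
\EE\Big(\sum_x\hat\ell_{x;i}\Big)^2=\frac{\Tr(\widetilde A^2)}{M^2d^4}\sum_x\EE\Tr(C_x^2).
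\end{equation}
Expanding the commutator,
\[
\Tr(C_x^2)=2\big(\norm{u_x}^2\norm{B_xu_x}^2-\langle u_x,B_xu_x\rangle^2\big).
\]
In form (I), this is $2\norm{P_xu_x}^2\norm{(\Id-P_x)u_x}^2$. The two factors are independent, so its mean is $2r(d-r)$.

In form (II), write $B_x=ZZ^\dagger$ with $Z$ a $d\times r$ Gaussian matrix. The expression is then $2\norm{(\Id-u_xu_x^\dagger)Z\,Z^\dagger u_x}^2$. Given the unit vector $u_x$, the Gaussian factors $(\Id-u_xu_x^\dagger)Z$ and $Z^\dagger u_x$ are independent, so its mean is $2r(d-1)$.

Different sectors contribute independent centered variables. Summing \eqref{eq:var} over sectors and over $i$, with $d=rN_a$, proves both formulas. By \eqref{eq:round}, sector $\lambda$ contributes at least $p\Tr((A^\lambda)^2)/(16N^8)$, which proves the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
It suffices to show that every coordinate of both random vectors tends to zero in mean square, since both laws then converge to the point mass at zero. By \eqref{eq:var}, $\EE\hat\ell_{x;i}^2\le2\norm A^2/d_\lambda\to0$. For the network, put $u=V_p^\dagger X_i\psi_x$ and $v=V_p^\dagger\psi_x$. These vectors lie in the sector of $x$, have norm $O(1)$, and do not depend on $t'$. Since $\langle u,v\rangle$ is real, \eqref{eq:deriv} gives
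\[
\partial_i\ell_x=\frac2M\operatorname{Im}\big\langle u,(P_x(t')-\Id/N_a)\,v\big\rangle .
\]
This is always $O(1/M)$. Under Hypothesis~\ref{hyp:th}, polarization shows that its mean square over $t'$ is $o(1)$.
\end{proof}

\subsection{The Counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Call the projector $h$, and choose a Schur basis that diagonalizes it. Give label $0$ to a state with $h=1$, and label $1$ to a state with $h=0$. Let
\[
A=(\Id+h)\otimes|-\rangle\langle-|,\qquad |-\rangle=(|0\rangle-|1\rangle)/\sqrt2 .
\]
The spectrum of $A$ is integral, so the loss is a function on the torus. When all times are zero, $U=e^{\ii sA}$ with $s=\sum_i\theta_i$, and the loss is
\[
\ell_0=-\tfrac12\big(\cos^2s+\sin^2(s/2)\big).
\]
Consider the compact band where $s\in[-\pi/2,\pi/2]$ modulo $2\pi$. On this band $\ell_0$ has minimum $-1/2$, and on its boundary $\ell_0=-1/4$. At $s=\pi$, we have $\ell_0=-1$.

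Any continuous function uniformly within $1/10$ of $\ell_0$ thus attains its minimum over the band at an interior point. Its value there is at least $-0.6$, while its global minimum is at most $-0.9$. With positive probability, all times are small enough that $\sup|\ell-\ell_0|\le1/20$. Independently, $\sup|\xi|\le1/20$ with probability tending to one as $\epsilon\to0^+$.
\end{proof}

\subsection{The Landscape}

For block-diagonal Hermitian $Y$, define
\[
S=\sum_yQ_y\psi_y\psi_y^\dagger,\qquad G=\ii(S-S^\dagger)\in\fg,\qquad
\Phi(Y)=-\sum_y\langle\psi_y,[Y,[Y,Q_y]]\psi_y\rangle .
\]
For $i\le j$, the matrix $X_i$ does not depend on $\theta_j$, so $\partial_j\partial_iQ_y=-[X_i,[X_j,Q_y]]$. Equation \eqref{eq:deriv} and the Jacobi identity give
\begin{equation}\label{eq:hess}
\partial_iF=\Tr(GX_i),\qquad
w^\top(\nabla^2F)w=\Phi\Big(\sum_iw_iX_i\Big)+\ii\sum_{i<j}w_iw_j\Tr(G[X_i,X_j]).
\end{equation}
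The last sum is missed in the Hessian rank bound behind MA's Theorem~2, which applies a formula derived for $i\ge j$ to all pairs of indices.

\begin{lemma}\label{lem:curv}
For every $x$, there is a block-diagonal Hermitian $Y$ with $\norm Y_F\le2$ and
\[
\Phi(Y)\ge2(1-f_x)^2-6\norm G_F .
\]
\end{lemma}

\begin{proof}
Write $Q_x\psi_x=\sigma e$, where $\sigma=\sqrt{f_x}$ and $e$ is a unit vector in the range of $Q_x$. Set $v=e-\psi_x$ and $Y=vv^\dagger$. Then
\[
\norm Y_F=\norm v^2=2(1-\sigma),\qquad Q_xY\psi_x=-(1-\sigma)^2e .
\]
Orthogonality of the inputs gives $S\psi_x=\sigma e$, and orthogonality of the projectors gives $S^\dagger e=\sigma\psi_x$. Hence $Sv=-\sigma v+(S-S^\dagger)e$, and
\begin{align*}
\Phi(Y)&=2\sum_y\norm{Q_yY\psi_y}^2-2\norm v^2\operatorname{Re}\langle v,Sv\rangle\\
&\ge2(1-\sigma)^4+8\sigma(1-\sigma)^2-2\norm v^3\norm G_F
\ \ge\ 2(1-\sigma^2)^2-6\norm G_F.\qedhere
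\end{align*}
\end{proof}

For a segment $J$, define
\[
\mu_J(\theta)=\min_{Y\in\fg,\ \norm Y_F=1}\Big(\sum_{i\in J}(\Tr YX_i)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:transfer}
If $\mu_J(\theta)\ge1$, then \eqref{eq:land} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:hess}, $\norm{\nabla_JF}\ge\norm G_F$. Let $\Pi$ be the orthogonal projection onto $\fg$. The map $w\mapsto\Pi\sum_{i\in J}w_iX_i$ is the adjoint of $Y\mapsto(\Tr YX_i)_{i\in J}$, so it has a right inverse of norm at most one.

For the $Y$ of Lemma~\ref{lem:curv}, choose $w$ supported on $J$ with $\norm w\le2$ and $\Pi\sum_iw_iX_i=\Pi Y$. Adding a scalar to a block does not change $\Phi$, so $\Phi(\sum_iw_iX_i)=\Phi(Y)$. The last sum in \eqref{eq:hess} has modulus at most $a^2\norm w_1^2\norm G_F\le4a^2b\norm G_F$. Therefore
\[
4\lambda_+(\nabla_J^2F)\ge w^\top(\nabla^2F)w\ge2(1-f_x)^2-10a^2b\norm{\nabla_JF}.\qedhere
\]
\end{proof}

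\begin{lemma}\label{lem:segments}
Under Hypothesis~\ref{hyp:c}, the events $\mu_J(\theta^0)\ge2$ are independent, and each has probability at least $1/2$. Moreover,
\[
|\mu_J(\theta)-\mu_J(\theta^0)|\le2a^2\sqrt b\,\norm{\theta_J-\theta_J^0}_1 .
\]
\end{lemma}

\begin{proof}
The layers before $J$ conjugate all $X_i$, $i\in J$, by the same block-diagonal unitary, which leaves $\mu_J$ unchanged. Thus $\mu_J$ depends only on the times and angles in $J$. This proves independence and lets us take $J$ to be the first segment. Changing its angles by $\eta$ in $1$-norm changes each $V_i$ by at most $a\eta$ in operator norm, and each $X_i$ by at most $2a^2\eta$ in Frobenius norm. The displayed bound follows.

Put $n=b/k$, and regard $y_j=\Pi X_{jk}$, for $1\le j\le n$, as vectors in $\fg$. Given the first $(j-1)k$ layers, $X_{jk}$ is a fixed block-diagonal unitary conjugate of a copy of $X_k$. The conditional mean $\Sigma_j$ of $y_jy_j^\top$ therefore satisfies $\Sigma_j\succeq\gamma\Id$. Martingale differences are orthogonal, so
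\[
\EE\Big\lVert\sum_{j=1}^n(y_jy_j^\top-\Sigma_j)\Big\rVert_F^2\le na^4 .
\]
By Markov's inequality, this norm exceeds $\gamma n/2$ with probability at most $4a^4/(\gamma^2n)\le1/2$. Otherwise, $\mu_J(\theta^0)^2\ge\gamma n/2\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
By Lemma~\ref{lem:segments} and Hoeffding's inequality, at least $p/(4b)$ segments have $\mu_J(\theta^0)\ge2$, except with probability $e^{-p/(8b)}$. If $\norm{\theta-\theta^0}_1\le R$, one of these segments has moved by at most $4bR/p=1/(2a^2\sqrt b)$. It satisfies $\mu_J(\theta)\ge1$, so Lemma~\ref{lem:transfer} applies. At a local minimum of $\ell=-F/M$, the right side of \eqref{eq:land} vanishes, so every $f_x$ equals one.
\end{proof}

\subsection{The Applications}

Repeated differentiation of \eqref{eq:deriv} bounds each partial derivative of $F$ of order $m$ by $M(2a)^m$. We combine this with the following observation.

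\begin{lemma}\label{lem:taylor}
Let $\varphi$ be a smooth real function on a box of fixed dimension with side lengths between $1$ and $\poly(L)$. Suppose that its first and second partial derivatives are bounded by $K=\poly(L)$. If $|\varphi|$ or some $|\partial_j\varphi|$ is at least $\delta=1/\poly(L)$ at one point, then the mean of $\varphi^2$ is at least $1/\poly(L)$.
\end{lemma}

\begin{proof}
Let $s=\min(1/2,\delta/K)$. If $|\partial_j\varphi|\ge\delta$, a step of length $s$ along coordinate $j$, staying in the box, changes $\varphi$ by at least $s\delta/2$. So in either case $|\varphi|\ge s\delta/4$ somewhere. The bound on first derivatives keeps $|\varphi|\ge s\delta/8$ on an inverse-polynomial fraction of the box.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grad}]
Hypothesis~\ref{hyp:th}, applied to the average over $t'$, gives $f_1\le2/3$ with probability $1-o(1)$. By Lemmas~\ref{lem:transfer} and~\ref{lem:segments}, for large $L$ the right side of \eqref{eq:land} for the first segment is at least $1/9$ with probability at least $1/3$. Some fixed pair $i,j\le b$ therefore satisfies $|\partial_iF|+|\partial_j\partial_iF|\ge1/\poly(L)$ with probability at least $1/(3b^2)$. Condition on all variables except $\theta_j$, apply Lemma~\ref{lem:taylor} to $\theta_j\mapsto\partial_iF$, and average.
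\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
It suffices to reach error $2\epsilon$, where $0<\epsilon<1$. Set
\[
\delta=\frac{\epsilon^2}{10a^2b},\qquad \Gamma=M(2a\sqrt b)^3,\qquad
\tau=\frac{\delta}{2\Gamma},\qquad \Delta=\frac{\tau^2\delta}{6}.
\]
Here $\Gamma$ bounds the second and third derivatives of $F$ along any unit vector supported on one segment. None of these constants depends on $p$. We can thus choose $p=\poly(L,1/\epsilon)$ with $p\ge8bL$ and $R\ge(2M/\Delta+1)\sqrt b$. Assume the event of Theorem~\ref{thm:land}, start at $\theta^0$, and repeat the following steps.
\begin{enumerate}
\item Estimate each $f_x$ to accuracy $\epsilon/2$. Stop if all estimates are at least $1-3\epsilon/2$.
\item For each segment, estimate $\nabla_JF$ and $\nabla_J^2F$ to accuracy $\delta/4$ in norm. Form the candidates $\theta\pm\tau w$, where $w$ is the normalized estimated gradient (if nonzero) or a unit top eigenvector of the estimated Hessian.
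\item Estimate $F$ at all candidates to accuracy $\Delta/4$, and move to the best.
\end{enumerate}
On stopping, every $f_x\ge1-2\epsilon$. Otherwise some $f_x<1-\epsilon$. Inside the ball, \eqref{eq:land} then gives a segment with $\norm{\nabla_JF}\ge\delta$ or $\lambda_+(\nabla_J^2F)\ge\delta$. Along one of the directions $w$, the first or second derivative of $F$ is at least $\delta/2$. By Taylor's theorem, some candidate increases $F$ by at least
\[
\min\Big(\frac{\tau\delta}2-\frac{\Gamma\tau^2}2,\ \frac{\tau^2\delta}4-\frac{\Gamma\tau^3}6\Big)=\Delta .
\]
The chosen move gains at least $\Delta/2$ and has $1$-norm at most $\sqrt b$. Since $0\le F\le M$, the search stops within $2M/\Delta$ moves and never leaves the ball.

Evolution for polynomial time under polynomially many local terms of polynomial norm can be implemented to inverse-polynomial accuracy with polynomially many gates \citep{lloyd}. Sampling and finite differences therefore supply all the estimates in polynomial time, with total failure probability $e^{-\Omega(L)}$.
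\end{proof}

\section{Details on the Hypotheses}\label{app:hyp}

We first compare Hypothesis~\ref{hyp:th} with MA's ETH, which bounds alternating free cumulants by $O(1/d)$ in a sector of dimension $d$. Use the state $\EE_t\Tr(\cdot)/d$. Put $P=P_x(t)-\Id/N_a$ and $B=\sqrt d\,\phi\phi^\dagger$, so that $P$ is centered and $B$ has second moment one. The moment of $PBPB$ is $\EE_t\langle\phi,P\phi\rangle^2$. In its moment--cumulant expansion, partitions with a singleton $P$ contribute zero. Each remaining noncrossing partition, except the one-block partition, places the two copies of $B$ in different blocks, each contributing $O(d^{-1/2})$. Hence
\[
\EE_t\langle\phi,P\phi\rangle^2=\kappa_4[P,B,P,B]+O(1/d).
\]
For bounded $M$, the operator $P$ is a time-evolved local operator. MA's cumulant bound, extended uniformly to these $B$, then gives Hypothesis~\ref{hyp:th}.

Both hypotheses also follow from conditions in the energy basis, by the dephasing argument familiar from equilibration theory \citep{sf}.

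\begin{proposition}
Choose an eigenbasis $|m\rangle$ of $H$ on $\mathcal K$ that respects the sectors, with energies $E_m$. Suppose that, for some $\beta\ge1/\poly(L)$ and $\eta=o(1)$:
\begin{enumerate}
\item the numbers $E_m-E_n$, over all ordered pairs $m\ne n$ in a common sector, together with $0$, are pairwise at least $\beta$ apart;
\item $|A_{mn}|\ge\beta$ for all these pairs;
\item $|(P_x)_{mn}-\delta_{mn}/N_a|\le\eta$ for all $x$ and all $m,n$ in the sector of $x$.
\end{enumerate}
Then both hypotheses hold, with $k=2$, for a sufficiently large polynomial $T$.
\end{proposition}

\begin{proof}
We use $|\EE_te^{\ii\omega t}|\le2/(\beta T)$ for $|\omega|\ge\beta$. The function $\langle\phi,P_x(t)\phi\rangle-1/N_a$ has constant term at most $\eta$ in modulus, and other Fourier coefficients at most $\eta|\phi_m\phi_n|$. Its mean square is at most $2\eta^2+\poly(L)/T$. This proves Hypothesis~\ref{hyp:th}.

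Similarly, for $m\ne n$ in a common sector,
\[
\EE_t\big[e^{\ii(E_m-E_n)t}A(t)\big]=A_{mn}|m\rangle\langle n|+O(\poly(L)/T).
\]
A unit vector $Y\in\fg$ has an entry of modulus at least $1/\dim\mathcal K$. If that entry is off the diagonal, the display gives $|\Tr YA(t_2)|\ge1/\poly(L)$ for some $t_2$. If it is $Y_{mm}$, tracelessness gives an $n$ in the same sector with $|Y_{mm}-Y_{nn}|\ge1/\dim\mathcal K$. Since
\[
\big[|m\rangle\langle n|,\,|n\rangle\langle m|\big]=|m\rangle\langle m|-|n\rangle\langle n|,
\]
applying the display twice gives $|\Tr(Y[A(t_1),A(t_2)])|\ge1/\poly(L)$ for some $t_1,t_2$. These two quantities are the moduli of $\Tr YX_2$ and its $\theta_1$-derivative at $\theta_1=0$. Lemma~\ref{lem:taylor}, on $[0,2\pi]\times[0,T]^2$, proves Hypothesis~\ref{hyp:c}.
\end{proof}

These conditions are only sufficient. The first excludes a spectrum symmetric about zero, which MA's particular Hamiltonian has when all $h_i$ are real. Our results do not depend on that form of $H$, so one may add terms $c_ih_i\otimes\Id$ to break the symmetry.

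\end{document}
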